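# Hyperparametric Robust Influence Maximization in Any Dimension: Tight Bounds at Typical Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the complexity of robust influence maximization when the edge probabilities follow a generalized linear model with an uncertain $d$-dimensional hyperparameter. The known algorithm uses $n^{\Theta(d)}$ scenarios and, for fixed $d$, multiplies the seed budget by about $\log n$. We prove that both costs are necessary in the worst case, but that they arise only at exceptional radii of the uncertainty set.

For every network, every monotone link and all features that include an intercept, a $(1-1/e-\epsilon)$-approximate randomized solution can be found at all but a $\delta$ fraction of the radii. The running time is $2^{O(d\log d)}\mathrm{poly}(n)$ for a cube. For a Euclidean ball and features of bounded norm it is $n^{O(\log n)}$ **in any dimension**. In fixed dimension the budget factor drops to $(d-1)\ln\ln n+O(1)$, and no extra seeds are needed once the budget is polylogarithmic. Under the randomized Exponential Time Hypothesis, both running times are optimal up to constants in the exponent, and the coefficient $d-1$ is asymptotically optimal.

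## 1. Introduction

Influence maximization asks for $k$ individuals whose adoption of a product or an idea starts the largest cascade in a network. When the diffusion probabilities are known, greedy selection achieves a $1-1/e-\epsilon$ approximation (Kempe et al., 2003). In applications the probabilities are estimated, and the seeds should perform well under every plausible estimate.

### 1.1. Robustness in hyperparametric models

A hyperparametric model sets $p_e=h(\theta^\top x_e)$, where $x_e$ is a feature vector of edge $e$ and $\theta\in\mathbb R^d$ is shared by all edges (Kalimeris et al., 2018). Writing $f_\theta$ for the expected spread, Kalimeris, Kaplun and Singer (2019) introduced the problem

$$\max_{|S|\le k}\ \min_{\theta\in\Theta}f_\theta(S)$$

and asked whether it can be solved efficiently. Their algorithm, HIRO, covers the cube $[-B,B]^d$ by roughly $(nmBd/\epsilon)^d$ scenarios and runs multiplicative weights on them. It returns either a distribution over seed sets or one set that exceeds the budget by a logarithmic factor. The later algorithm for dynamic networks (Saha et al., 2025) builds on the same sampling step.

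These bounds are polynomial only for constant $d$. The hardness theorem of Kalimeris et al. (2019) does not explain them, because it concerns arbitrary lists of probability vectors. Their experiments also needed far fewer scenarios than their analysis.

### 1.2. Robustness at a typical radius

The network and its features are given to us. The radius of $\Theta$ is a modelling choice, like a confidence level, and there is seldom a reason to prefer $1.00$ to $1.01$. We therefore keep the network, the features and the adversary worst-case, and allow an algorithm to fail on a small fraction of the radii.

> *How do the costs of robust influence maximization depend on the dimension, at a prescribed radius and at a typical one?*

**Earlier work.** For finitely many scenarios, bi-criteria and randomized solutions are due to Krause et al. (2008), He and Kempe (2016) and Chen et al. (2017). Proper solutions for large budgets are due to Chekuri et al. (2010), Udwani (2018) and Spaeh and Miyauchi (2025). We use these as subroutines.

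Replacing an uncertainty set by dominating scenarios is an established technique (Ben-Tal et al., 2020; Goerigk and Khosravi, 2022; Fairbrother et al., 2024). Its usual analysis needs an objective that scales gently with the data, which influence does not. Chen et al. (2016) use pessimistic probabilities for interval uncertainty and obtain an instance-dependent ratio. Averaging over one scalar is a form of smoothed analysis (Spielman and Teng, 2004), which Rubinstein and Zhao (2022) apply to the budget in submodular maximization.

### 1.3. Main result

The table gives our answer for constant $\epsilon$ and $\delta$. For the ball, the features have bounded Euclidean norm.

| | Prescribed radius | All but a $\delta$ fraction of radii |
|---|---|---|
| Time, cube | $n^{\Theta(d)}$ | $2^{\Theta(d\log d)}\,\mathrm{poly}(n)$ |
| Time, ball, any $d$ | at least $2^{n^{\Omega(1)}}$ | $n^{\Theta(\log n)}$ |
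| Seeds in one set, cube, fixed $d$ | $\Theta(k\log n)$ | $(1\pm o_d(1))\,dk\ln\ln n$ |

The two upper bounds in the middle column follow from the cover of Kalimeris et al. (2019). All other bounds are proved here.

The lower bounds assume the randomized Exponential Time Hypothesis. They hold for the logistic link and for every constant approximation ratio. The algorithms need a monotone link and an intercept, and we show that the intercept cannot be dropped.

The $\log n$ in the last column is really the logarithm of the *price of robustness*, the factor by which the optimum falls when the radius doubles. When that price is bounded, the algorithm for the ball runs in polynomial time in every dimension.

### 1.4. Paper Organization

Section 2 defines the problem. Section 3 constructs small sets of dominating scenarios, and Section 4 turns them into an algorithm. Section 5 states the matching lower bounds, which are proved in Appendix B.

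## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges.

**The Independent Cascade model.** Each edge $e$ is live independently with probability $p_e$. The influence of $S\subseteq V$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and submodular in $S$ (Kempe et al., 2003) and nondecreasing in every $p_e$.

**Hyperparametric influence models.** Edge $e$ has features $x_e\in[-1,1]^d$, with coordinates numbered $0,\dots,d-1$ and $d\ge2$. Its probability is $h(\theta^\top x_e)$, and $f_\theta$ is the resulting influence function. We make two assumptions.

1. The link $h:\mathbb R\to[0,1]$ is nondecreasing and efficiently computable. The logistic, probit and clipped linear links qualify. Continuity is not needed.
2. The model has an intercept: $x_{e,0}=1$ for every $e$.

We write $u=(1,0,\dots,0)$ and $R=\max_e\|x_e\|_2$. For example, one-hot encodings of $s$ categorical attributes have $R^2=s+1$, however many categories there are.

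**Robust influence maximization.** Given an estimate $\hat\theta$, let $\Theta_r=\hat\theta+rK$, where $K$ is the cube $[-1,1]^d$ or the Euclidean unit ball. For a budget $k\ge1$, define

$$\mathrm{OPT}(r)=\max_{|S|\le k}\ \inf_{\theta\in\Theta_r}f_\theta(S)\in[1,n].$$

A *solution* is an explicitly listed distribution $\mathcal U$ over seed sets, possibly a point mass. Its *value* at radius $r$ is $\inf_{\theta\in\Theta_r}\mathbb E_{S\sim\mathcal U}f_\theta(S)$.

**The price of robustness.** The radius ranges over $[B,2B]$ for an arbitrary $B>0$, and algorithms read its binary digits on demand. We let $\Lambda$ be a given bound with

$$1+\ln\frac{\mathrm{OPT}(B)}{\mathrm{OPT}(2B)}\le\Lambda\le 1+\ln n .$$

The choice $\Lambda=1+\ln n$ is always valid. We write $\mathrm{poly}$ for a fixed polynomial in the input length, $1/\epsilon$ and $1/\delta$.

## 3. Robust Optimization

A cover must approximate every $f_\theta$, so it has to resolve every sharp threshold of the network. A max-min guarantee needs less. It is enough that each $\theta$ has a scenario that is at least as bad, and that these scenarios together barely lower the optimum.

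**Definition 1.** A finite set $D\subseteq(1+\eta)K$ is *$\eta$-dominating* if for every $\theta\in K$ there is $\theta'\in D$ such that $\theta'^\top x_e\le\theta^\top x_e$ for all $e\in E$.

### 3.1. Monotonicity implies stability at most radii

The following averaging argument is familiar from the study of threshold phenomena. We apply it to the optimum alone, so no union bound over seed sets or hyperparameters is needed.

**Lemma 1.** *Let $\epsilon,\eta\in(0,1)$. For all $r\in[B,2B]$ outside a set of measure at most $2B\eta\Lambda/\epsilon$,*

$$\mathrm{OPT}((1+\eta)r)\ge(1-\epsilon)\,\mathrm{OPT}(r).$$

*Proof.* The function $F(s)=\ln\mathrm{OPT}(Be^s)$ is nonincreasing and falls by at most $\Lambda-1$ on $[0,\ln2]$. With $a=\ln(1+\eta)\le\eta$,

$$\int_0^{\ln2-a}\big(F(s)-F(s+a)\big)\,ds=\int_0^aF-\int_{\ln2-a}^{\ln2}F\le\eta(\Lambda-1).$$

The integrand is nonnegative, so it exceeds $\epsilon$ on a set of measure at most $\eta(\Lambda-1)/\epsilon$. Adding the last interval, of length $a$, gives measure at most $\eta\Lambda/\epsilon$. The map $s\mapsto Be^s$ stretches lengths by at most $2B$, and $e^{-\epsilon}\ge1-\epsilon$. ∎

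### 3.2. Dominating $\Theta$ with few scenarios

**Lemma 2.** *For $\eta\in(0,1)$, the cube has an explicit $\eta$-dominating set of size $\lceil d/\eta\rceil^{d-1}$.*

*Proof.* Split $[-1,1]$ into $\lceil d/\eta\rceil$ equal intervals and let $Y$ be the set of their midpoints. Take $D=\{-1-\eta\}\times Y^{d-1}$. Given $\theta$, rounding coordinates $1,\dots,d-1$ to $Y$ changes each $\theta^\top x_e$ by at most $\eta$. Replacing $\theta_0$ by $-1-\eta$ lowers it by at least $\eta$. ∎

For the ball the dimension can be eliminated. Known covers of linear classes would give an exponent of order $R^2/\eta^2$ (Zhang, 2002). Domination is one-sided, and this saves a factor $1/\eta$, which is needed to match the lower bound. The proof is in the spirit of core-set constructions (Clarkson, 2010) and uses the subgradient analysis of Lacoste-Julien et al. (2012).

**Lemma 3.** *For $\eta\in(0,1)$, the ball has an $\eta$-dominating set of size $(2m)^{O(R^2/\eta)}$. It can be listed in time $(2m)^{O(R^2/\eta)}\mathrm{poly}$.*

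*Proof.* Let $X=\{x_e:e\in E\}\cup\{0\}$ and $T=\lceil16R^2/\eta\rceil$. Each sequence $\xi_1,\dots,\xi_T\in X$ defines points

$$y_1=0,\qquad y_{t+1}=y_t-\frac2{t+1}(y_t-\xi_t),$$

all in the convex hull of $X$. Form the vectors $-(y_t+su)$ over all sequences, all $t\le T$ and all multiples $s\in[0,2]$ of $\eta/2$. Let $D$ consist of those with norm at most $1+\eta$. The size and time bounds follow by enumeration.

Fix $\theta\in K$ and put $w=-\theta$. Define

$$v(y)=\max_{\xi\in X}\xi^\top(w-y)\ge0,\qquad P(y)=\tfrac12\|y\|^2+v(y).$$

The function $P$ is $1$-strongly convex, and $P(w)\le\frac12$.

Consider the sequence in which $\xi_t$ attains the maximum in $v(y_t)$. Then $g_t=y_t-\xi_t$ is a subgradient of $P$ at $y_t$, and $\|g_t\|\le2R$. With $a_t=\|y_t-w\|^2$, strong convexity and the update rule give

$$P(y_t)-P(w)\le g_t^\top(y_t-w)-\frac{a_t}2=\frac{t-1}4a_t-\frac{t+1}4a_{t+1}+\frac{\|g_t\|^2}{t+1}.$$

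Multiply by $t$ and sum. The terms in $a_t$ telescope to a nonpositive number, so $\sum_{t\le T}t\,(P(y_t)-P(w))\le4R^2T$. Hence some $t\le T$ satisfies

$$P(y_t)\le\frac12+\frac{8R^2}{T+1}\le\frac{1+\eta}2.$$

Round $v(y_t)$ up to a multiple $s$ of $\eta/2$. Then

$$\|y_t\|+s\le\frac{1+\|y_t\|^2}2+v(y_t)+\frac\eta2\le1+\eta,$$

so $\theta'=-(y_t+su)$ belongs to $D$. Finally, $x_e^\top(y_t+su)=x_e^\top y_t+s\ge x_e^\top w$ for every edge. This says that $\theta'^\top x_e\le\theta^\top x_e$. ∎

## 4. From Dominating Scenarios to Robust Seeds

The next lemma collects the known algorithms for finitely many scenarios in the form we need. Its proof is in Appendix A.

**Lemma 4.** *Let $f_1,\dots,f_l$ be influence functions, $l\ge2$, and let $\mathrm{OPT}'=\max_{|S|\le k}\min_if_i(S)$. There is an absolute constant $C$ such that, in time $l\cdot\mathrm{polylog}(l)\cdot\mathrm{poly}$ and with probability at least $1-2^{-n}$, one can find:*

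- *(a) a distribution over sets of size at most $k$ with $\min_i\mathbb Ef_i(S)\ge(1-1/e-\epsilon)\mathrm{OPT}'$;*
- *(b) a set of size at most $k\ln(Cl/\epsilon)$ with $\min_if_i(S)\ge(1-\epsilon)\mathrm{OPT}'$;*
- *(c) if $k\ge C\epsilon^{-3}l\ln l$, a set of size at most $k$ with $\min_if_i(S)\ge(1-1/e-\epsilon)\mathrm{OPT}'$.*

**The DIRO algorithm.** The algorithm optimizes against a few scenarios taken from a slightly enlarged uncertainty set.

> **Algorithm 1. DIRO: Dominating Influence Robust Optimizer**
>
> **Input:** the instance, $r$, $\epsilon$, $\delta$, $\Lambda$.
>
> 1. Set $\eta=\epsilon\delta/(4\Lambda)$ and choose a rational $\tilde r\in[r,(1+\eta/3)r]$.
> 2. List an $(\eta/3)$-dominating set $D$ by Lemma 2 or Lemma 3.
> 3. Apply Lemma 4, with accuracy $\epsilon/2$, to the scenarios $\mathcal P=\hat\theta+\tilde rD$.
>
> **Output:** the solutions found in step 3.

**Theorem 1.** *Let $\epsilon,\delta\in(0,\frac12)$, and let*

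$$l=\Big\lceil\frac{12d\Lambda}{\epsilon\delta}\Big\rceil^{d-1}\ \text{ for the cube},\qquad l=(2m)^{O(R^2\Lambda/(\epsilon\delta))}\ \text{ for the ball}.$$

*DIRO runs in time $l\cdot\mathrm{poly}$. For every instance and every $r\in[B,2B]$ outside a set of measure at most $\delta B$, with probability at least $1-2^{-n}$ it returns:*

- *(a) a distribution over sets of size at most $k$ with value at least $(1-1/e-\epsilon)\mathrm{OPT}(r)$;*
- *(b) one set of size at most $k\ln(2Cl/\epsilon)$ with value at least $(1-\epsilon)\mathrm{OPT}(r)$;*
- *(c) if $k\ge8C\epsilon^{-3}l\ln l$, one set of size at most $k$ with value at least $(1-1/e-\epsilon)\mathrm{OPT}(r)$.*

*At the exceptional radii, the same guarantees hold with $\mathrm{OPT}((1+\eta)r)$ in place of $\mathrm{OPT}(r)$.*

*Proof.* Lemmas 2 and 3 give $|\mathcal P|\le l$, and the running time follows from Lemma 4.

Let $\theta\in\Theta_r\subseteq\Theta_{\tilde r}$. By domination, some $\theta'\in\mathcal P$ has $\theta'^\top x_e\le\theta^\top x_e$ on every edge. Since $h$ is nondecreasing, $f_{\theta'}(S)\le f_\theta(S)$ for all $S$ simultaneously. Every solution $\mathcal U$ therefore satisfies

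$$\inf_{\theta\in\Theta_r}\mathbb E_{S\sim\mathcal U}f_\theta(S)\ \ge\ \min_{\theta'\in\mathcal P}\mathbb E_{S\sim\mathcal U}f_{\theta'}(S).$$

On the other hand, $(1+\eta/3)^2\le1+\eta$ gives $\mathcal P\subseteq\Theta_{(1+\eta)r}$. Thus the optimum $\mathrm{OPT}'$ over $\mathcal P$ is at least $\mathrm{OPT}((1+\eta)r)$. With Lemma 4, this proves the guarantees at every radius, relative to $\mathrm{OPT}((1+\eta)r)$ and with accuracy $\epsilon/2$.

By Lemma 1, $\mathrm{OPT}((1+\eta)r)\ge(1-\epsilon/2)\mathrm{OPT}(r)$ outside a set of measure at most $4B\eta\Lambda/\epsilon=\delta B$. ∎

**Corollary 1.** *Fix $\epsilon$ and $\delta$. At all but a $\delta$ fraction of the radii:*

1. *The cube is handled in time $2^{O(d\log d)}\mathrm{poly}$.*
2. *The ball with $R=O(1)$ is handled in time $n^{O(\Lambda)}\mathrm{poly}\le n^{O(\log n)}\mathrm{poly}$, in any dimension. The time is polynomial on instances with $\mathrm{OPT}(B)=O(\mathrm{OPT}(2B))$, and in particular when $\mathrm{OPT}(2B)=\Omega(n)$.*
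3. *For the cube in fixed dimension, $k((d-1)\ln\ln n+O(1))$ seeds achieve ratio $1-\epsilon$. If $n$ is large and $k\ge(\ln n)^d$, one set of at most $k$ seeds achieves ratio $1-1/e-\epsilon$.*

*Proof.* For item 1, note that $(\log n)^d\le d^{2d}$ when $\log n\le d^2$, and that $(\log n)^d=n^{o(1)}$ otherwise. The other items follow by substitution. ∎

**Recognizing good radii.** The user need not take it on trust that a radius is typical. Take $\Lambda=1+\ln n$ and run DIRO at the radii $r_j=B(1+\eta)^j$, from $j=-1$ until $2B$ is passed. Let $a_j$ be the worst value of the $j$th solution on its own scenarios, which can be estimated by simulation. Let $\alpha$ be its ratio in Lemma 4.

For $r\in[r_j,r_{j+1}]$, solution $j+1$ has value at least $a_{j+1}$, while $\mathrm{OPT}(r)\le\min_{i<j}a_i/\alpha$. So the test

$$a_{j+1}\ge e^{-\epsilon}\min_{i<j}a_i$$

certifies ratio $e^{-\epsilon}\alpha$ on the whole interval. Each failure lowers the running minimum by a factor $e^\epsilon$ within two steps. There are thus $O(\epsilon^{-1}\log n)$ failures, of total length $O(\delta B)$.

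## 5. Lower Bound

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$ (cf. Impagliazzo and Paturi, 2001).

The instances in this section are acyclic and use the logistic link $\sigma$, with $\hat\theta=0$, $B=1$ and $d\le n$. Each feature vector consists of the intercept and at most one other nonzero entry, equal to $\pm1$. Thus $R^2\le2$, and all probabilities stay in $[\sigma(-4),\sigma(4)]$.

Fix any $\alpha\in(0,1]$. An algorithm *succeeds at $r$* if, with probability at least $\frac12$, it returns a solution of value at least $\alpha\,\mathrm{OPT}(r)$. It *succeeds typically* if, on every instance, it succeeds on a set of radii in $[1,2]$ of measure at least $\frac12$.

**Theorem 2.** *Assume rETH. No algorithm succeeds typically:*

1. *on the cube, in time $2^{o(d\log d)}n^{O(1)}$;*
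2. *on the ball, in time $n^{o(\log n)}$;*
3. *on the cube, in polynomial time, with one set of at most $(1-\zeta)(d-1)k\ln\ln n$ seeds, for any $\zeta>0$ and any fixed $d\ge d_0(\zeta)$.*

*Moreover, for some constant $c>0$, no algorithm succeeds on all instances at the prescribed radius $r=1$:*

4. *on the cube, in time $O(n^{cd})$, for any sufficiently large fixed $d$;*
5. *on the ball, in time $2^{O(n^c)}$;*
6. *on the cube with $d=2$, in polynomial time, with one set of at most $ck\ln n$ seeds.*

*Items 1, 2, 4 and 5 hold even if $k=1$ and the algorithm may return a distribution over sets of $n^{o(1)}$ seeds.*

The full proof is in Appendix B. It has three steps.

- Small subnetworks test linear inequalities in $\theta$. By combining them, the network reads a string from $\theta$ and evaluates a formula on that string. A candidate seed is cut off when $\theta$ spells an element that the candidate fails to cover.
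- One such construction works only in a narrow window of radii. We stack one copy per window, with geometrically decreasing payoffs. A network of size $n$ has room for $\Theta(\log n)$ payoff scales, which is exactly the loss in Lemma 1.
- On the ball, windows of width $1/\log n$ are wide enough for the adversary to spell conflicting symbols, and a monotone network cannot detect a conflict. We make the conflicts harmless with an erasure code.

## 6. Conclusion

At a prescribed radius, the exponent $\Theta(d)$ of HIRO and its logarithmic budget factor cannot be avoided under rETH. At most radii, low dimension is not required for tractability. A quasi-polynomial algorithm handles Euclidean uncertainty in every dimension, with an exponent governed by the price of robustness.

Our results are asymptotic, and we have not evaluated DIRO empirically. The reduction relies on monotonicity in the edge probabilities, so it does not extend directly to the robust ratio objective.

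## A. Omitted Proofs

### A.1. Proof of Lemma 4

It suffices to prove the claims with $O(\epsilon)$ in place of $\epsilon$.

Replace each $f_i$ by its average over $O(n^2\epsilon^{-2}(n+\log l))$ sampled live-edge graphs. By Hoeffding's inequality and a union bound, all $l2^n$ values are accurate to within $\epsilon$, except with probability $2^{-n-1}$. Nonempty sets have influence at least $1$, so the error is also multiplicative. The averages are monotone and submodular, and from now on we treat them as the $f_i$.

Try every power $\tau$ of $1+\epsilon$ in $[1,n]$ and keep the best result. One choice satisfies $\mathrm{OPT}'/(1+\epsilon)\le\tau\le\mathrm{OPT}'$. For this choice the functions $g_i=\min\{f_i/\tau,1\}$ are monotone and submodular, and some set of size at most $k$ makes all of them equal to $1$.

**(a)** We follow Chen et al. (2017). Start with weights $w_i=1$. In round $t$, greedy selection (Nemhauser et al., 1978) finds a set $S_t$ of size at most $k$ with

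$$\sum_iw_ig_i(S_t)\ge(1-1/e)\sum_iw_i.$$

Multiply each $w_i$ by $1-\epsilon g_i(S_t)$. After $T$ rounds,

$$(1-\epsilon)^{\sum_tg_i(S_t)}\le w_i\le l\,e^{-\epsilon(1-1/e)T}.$$

For $T=\lceil\epsilon^{-2}\ln l\rceil$, this gives $\frac1T\sum_tg_i(S_t)\ge1-1/e-2\epsilon$ for all $i$. Return the uniform distribution over the $S_t$.

**(b)** We follow Krause et al. (2008). Each greedy step on $\sum_ig_i$ multiplies the deficit $\sum_i(1-g_i)$ by at most $1-1/k$. After $\lceil k\ln(l/\epsilon)\rceil$ steps the deficit is at most $\epsilon$.

**(c)** Spaeh and Miyauchi (2025, Theorems 4.8 and 4.9) prove the following. For $l$ monotone submodular functions and $k\ge108\epsilon^{-3}l\log l$, a set of size at most $k$ with ratio $1-1/e-\epsilon$ can be found with probability $1-\beta$. This takes $O(nk^3\epsilon^{-2}l\log l\log(1/\beta))$ time and function evaluations. Take $\beta=2^{-n-1}$. ∎

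## B. Lower Bound

### B.1. Testing an inequality

A directed two-terminal network is *open* if a live path joins its source to its sink, and *blocked* otherwise. Its *reliability* is the probability that it is open. The next lemma combines the amplification arguments of Moore and Shannon (1956) and Valiant (1984).

**Lemma 5.** *Let $\tau\in[-4,4]$ and $\gamma,\beta\in(0,\frac12)$. In time polynomial in $1/\gamma$ and $\log(1/\beta)$, one can build a simple acyclic two-terminal network with the following property. When all edges have probability $\sigma(y)$, its reliability is at most $\beta$ if $y\le\tau$, and at least $1-\beta$ if $y\ge\tau+\gamma$.*

*Proof.* Let $y_0=\tau+\gamma/2$, let $x_*=(\sqrt5-1)/2$, and write $\operatorname{logit}=\sigma^{-1}$.

At $y_0$, a path of two edges has reliability $a=\sigma(y_0)^2$, which is bounded away from $0$ and $1$. Attaching such a path in series or in parallel changes a reliability $x$ to $ax$ or to $a+(1-a)x$. These two contractions have images $[0,a]$ and $[a,1]$. So the images of their $i$-fold compositions cover $[0,1]$, and each has length $e^{-\Omega(i)}$.

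Start from one two-edge path and enumerate all compositions of length $O(\log(1/\gamma))$. This finds a network whose reliability $g$ satisfies

$$|\operatorname{logit}g(y_0)-\operatorname{logit}x_*|\le\gamma/4.$$

The Moore–Shannon inequality states that $p(1-p)\,dg/dp\ge g(1-g)$ for any two-terminal network with common edge probability $p$. Equivalently, $\frac d{dy}\operatorname{logit}g\ge1$. Hence $\operatorname{logit}g-\operatorname{logit}x_*$ is at most $-\gamma/4$ for $y\le\tau$, and at least $\gamma/4$ for $y\ge\tau+\gamma$.

Now join two copies in series, and two such pairs in parallel. This maps reliability $x$ to $\Gamma(x)=2x^2-x^4$. The difference $\Gamma(x)-x=x(1-x)(x^2+x-1)$ has the sign of $x-x_*$. Therefore the ratio

$$\frac{\operatorname{logit}\Gamma(x)-\operatorname{logit}x_*}{\operatorname{logit}x-\operatorname{logit}x_*}$$

exceeds $1$ on $(0,1)\setminus\{x_*\}$. It tends to $4x_*^2>1$ at $x_*$, and to $2$ at both endpoints. By compactness it is at least a constant $\lambda>1$.

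Iterate $i$ times, where $i$ is least with $\lambda^i\gamma/4\ge1+\ln(1/\beta)$. This gives the required reliabilities and multiplies the size by $4^i$. ∎

If every edge of this network gets the feature vector $x$, we call it a *test* of the inequality $\theta^\top x\le\tau$. Except with probability $\beta$, the test *behaves*: it is blocked if the inequality holds, and open if the inequality is violated by at least $\gamma$.

A parallel composition is blocked when all its parts are blocked, and a series composition is blocked when some part is. So any monotone formula in inequalities can be realized by a network, with "blocked" meaning "true". The constant false is realized by the test $\theta_0\le-4$.

### B.2. Reading a string from the hyperparameter

We use $q$ *blocks* and the alphabet $\Sigma=\{0,\dots,A-1\}$, where $A=2^b$. For $i\in[q]$ and $a\in\Sigma$, define a score as follows.

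- **Cube.** The coordinates are $\theta_0,\dots,\theta_q$, and $\mu_{i,a}(\theta)=-\theta_0-|\theta_i-a/A|$.
- **Ball.** The coordinates are $\theta_0$ and all $\theta_{i,a}$, and $\mu_{i,a}(\theta)=-(\theta_0+\theta_{i,a})/\kappa$, where $\kappa=\sqrt{1+1/q}$.

The set of *marks* at height $t$ is $T_t(\theta)=\{(i,a):\mu_{i,a}(\theta)\ge t\}$. A set of marks is *full* if it meets every block.

For $t\in[1,2]$, the condition $(i,a)\in T_t(\theta)$ is a conjunction of at most two inequalities. Their feature vectors have the permitted form and their thresholds lie in $[-3,0]$. If $(i,a)\notin T_{t-\gamma}(\theta)$, one of these inequalities is violated by more than $\gamma$.

We use three schemes, each specified by numbers $q'$ and $\Delta$.

| Scheme | Shape | $d$ | $q'$ | $1/\Delta$ |
|---|---|---|---|---|
| I | cube | $q+1$ | $q$ | $3A$ |
| II | ball | $qA+1$ | $q$ | $3(q+1)^2$ |
| III ($q$ even, $q\le A$) | ball | $qA+1$ | $q/2$ | $7(q+1)$ |

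**Lemma 6.** *In each scheme, for every $r\in[1,2]$:*

- *(i) For each $c\in\Sigma^q$, some $\theta\in\Theta_r$ has $(i,c_i)\in T_r(\theta)$ for all $i$.*
- *(ii) If $\theta\in\Theta_r$ and $t>r$, then $T_t(\theta)$ is not full.*
- *(iii) If $\theta\in\Theta_r$, $t\ge r-\Delta$ and $T_t(\theta)$ is full, then at least $q'$ blocks contain exactly one mark.*

*Proof.* For the cube, $\theta_0=-r$ and $\theta_i=c_i/A$ give (i). All scores are at most $r$, which gives (ii). A mark in (iii) satisfies $|\theta_i-a/A|\le r-t\le1/(3A)$, so no block has two marks.

For the ball, let $x_{i,a}$ have ones in coordinates $0$ and $(i,a)$, and zeros elsewhere. A sum of $s$ distinct such vectors has norm $\sqrt{s^2+s}$. The choice

$$\theta=-\frac r{\sqrt{q^2+q}}\sum_ix_{i,c_i}$$

has norm $r$ and satisfies $\theta^\top x_{i,c_i}=-\kappa r$. This gives (i).

Now suppose that $T_t(\theta)$ has $s\ge1$ marks, with $t>0$. Summing their inequalities and applying Cauchy–Schwarz gives $s\kappa t\le r\sqrt{s^2+s}$, that is,

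$$(t/r)^2\le\frac{1+1/s}{1+1/q}.\tag{1}$$

If $s\ge q$, this forces $t\le r$, which proves (ii).

In (iii), the left side of (1) is at least $1-2\Delta$. In Scheme II, $s\ge q+1$ would make the right side at most $1-(q+1)^{-2}<1-2\Delta$. So $s=q$, and every block has one mark. In Scheme III, $s\ge3q/2$ would make the right side at most $1-\frac1{3(q+1)}<1-2\Delta$. So fewer than $q/2$ blocks have more than one mark. ∎

Identify $\Sigma$ with $\mathbb F_{2^b}$ and encode $z\in\{0,1\}^{q'b}$ as a word $c(z)\in\Sigma^q$. Schemes I and II use the identity, and Scheme III uses a Reed–Solomon code of dimension $q'$. In every case, restriction to any $q'$ positions is an $\mathbb F_2$-linear bijection from messages to $\Sigma^{q'}$.

**Lemma 7.** *Let $\psi$ be a formula over $\wedge,\vee,\neg$ in the bits of $z$. In time polynomial in $|\psi|$, $q$, $A$ and $\binom q{q'}$, one can build a monotone formula $\hat\psi$ in the variables $[(i,a)\in T]$ such that:*

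- *(i) If $\psi(z)$ is true and $T$ contains all $(i,c_i(z))$, then $\hat\psi(T)$ is true.*
- *(ii) If $T$ is not full, then $\hat\psi(T)$ is false.*
- *(iii) If at least $q'$ blocks contain exactly one mark of $T$, there is a string $z(T)$, independent of $\psi$, such that $\hat\psi(T)$ implies $\psi(z(T))$.*

*Proof.* Fix $I\subseteq[q]$ with $|I|=q'$. Each bit of $z$ is a parity of $q'$ bits, each of which depends on one symbol $c_i(z)$ with $i\in I$. Parity has formulas of size $O(q^2)$. Substitute these into $\psi$ and push negations to the leaves.

Every leaf now has the form "$c_i\in Z$" for some $Z\subseteq\Sigma$. Replace it by $\bigvee_{a\in Z}[(i,a)\in T]$, and call the result $\psi_I$. When each block of $I$ has exactly one mark, $\psi_I(T)$ equals $\psi$ evaluated on the message decoded from those marks. Define

$$\hat\psi=\mathrm{Full}\wedge\bigwedge_{|I|=q'}\psi_I,\qquad\mathrm{Full}=\bigwedge_i\bigvee_a[(i,a)\in T].$$

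Property (i) holds when $T$ is exactly the codeword, and therefore for larger $T$ by monotonicity. Property (ii) is immediate. For (iii), decode from the first $q'$ blocks that have exactly one mark. ∎

### B.3. One network for many radii

Let $U\subseteq\{0,1\}^{q'b}$ and $U_1,\dots,U_L\subseteq U$. Suppose we are given formulas $\psi_\nu$ that describe the sets $U\setminus U_\nu$. Choose a scheme and an integer $1\le J\le1/\Delta$, and set

$$\rho=\lceil100/\alpha\rceil,\qquad t_j=1+j\Delta,\qquad\gamma=\Delta/10,\qquad\mathcal R=\bigcup_{j=0}^{J-1}[t_j,\,t_{j+1}-\gamma).$$

The set $\mathcal R$ always contains $1$. When $J=1/\Delta$, it is a subset of $[1,2]$ of measure $9/10$.

**Lemma 8.** *In time polynomial in $L$, $\max_\nu|\psi_\nu|$, $q$, $A$, $\binom q{q'}$ and $\rho^J$, one can build an instance, with some nodes labelled by elements of $[L]$, that has the following property.*

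*Suppose that $k$ of the sets cover $U$ and that $r\in\mathcal R$. Let $\mathcal U$ be a solution supported on sets of size at most $L$, with value at least $\alpha\,\mathrm{OPT}(r)$. Then for every $z\in U$,*

$$\Pr_{S\sim\mathcal U}\big[S\text{ contains a node whose label }\nu\text{ satisfies }z\in U_\nu\big]\ge\alpha/20.$$

*Proof.* **Construction.** Level $j\in\{0,\dots,J-1\}$ has $M_j=L\rho^{J-j}$ *gates*. It also has $L$ *candidates* $v_{j,\nu}$, where $v_{j,\nu}$ carries label $\nu$. Join $v_{j,\nu}$ to each gate of level $j$ by a private copy of the network that realizes

$$\hat\psi_\nu\big(T_{t_j}(\theta)\big)\ \vee\ \mathrm{Full}\big(T_{t_{j+1}}(\theta)\big).\tag{2}$$

Let $M=\sum_jM_j$ and let $H$ be the total number of tests. Build each test with gap $\gamma$ and error $\beta=1/(HM)$. Let $W$ be the number of nodes created so far. Attach $W$ new leaves to each gate, by edges with feature vector $u$.

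For any fixed $\theta$, all tests behave except with probability $1/M\le1/100$. On this event, a connecting network is blocked if (2) is true. It is open if (2) is false even after both heights are lowered by $\gamma$.

Fix $r\in[t_j,t_{j+1}-\gamma)$.

**A cover has high value.** Seed the level-$j$ candidates of a cover, and take any $\theta\in\Theta_r$. By Lemma 6(ii), $T_{t_{j+1}-\gamma}(\theta)$ is not full.

Let $T=T_{t_j-\gamma}(\theta)$, and note that $t_j-\gamma\ge r-\Delta$. If $T$ is not full, every $\hat\psi_\nu(T)$ is false. Otherwise Lemmas 6(iii) and 7(iii) provide a string $z(T)$. This string is either outside $U$ or in a set of the cover. In both cases $\hat\psi_\nu(T)$ is false for some seeded candidate.

When the tests behave, that candidate reaches all $M_j$ gates. Each leaf edge has probability at least $\sigma(-2)$. Hence

$$\mathrm{OPT}(r)\ge0.99\,\sigma(-2)\,WM_j\ge WM_j/10.\tag{3}$$

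**Missing an element has low value.** Fix $z\in U$, and take the $\theta\in\Theta_r$ given by Lemma 6(i) for the word $c(z)$. Call $S$ *good* if it satisfies the event in the statement. When the tests behave:

- Every candidate of a level $j'<j$ is cut off from its gates, since $t_{j'+1}\le r$ makes the second term of (2) true.
- Every candidate $v_{j,\nu}$ with $z\notin U_\nu$ is cut off from its gates, by Lemma 7(i).

Each seed that is not a candidate reaches at most $W$ leaves. The nodes that are not leaves contribute at most $W$. The event that some test misbehaves contributes at most $WM/M=W$ leaves in expectation. So for $|S|\le L$,

$$f_\theta(S)\le W\Big(2+L+\sum_{j'>j}M_{j'}+M_j\mathbf 1[S\text{ good}]\Big)\le WM_j\Big(\frac5\rho+\mathbf 1[S\text{ good}]\Big).$$

Here we used $1\le L\le M_j/\rho$ and $\sum_{j'>j}M_{j'}\le2M_j/\rho$. Take expectations over $\mathcal U$ and compare with (3). This gives $\Pr[S\text{ good}]\ge\alpha/10-5/\rho\ge\alpha/20$. ∎

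### B.4. Running time: items 1, 2, 4 and 5

Adding random parity constraints to a satisfiable 3-CNF on $N$ variables leaves exactly one solution with probability $\Omega(1/N)$ (Valiant and Vazirani, 1986). The result is a formula $\varphi$ of size $\mathrm{poly}(N)$ on the same variables. So it suffices to find the solution $z^*$ of such a formula when it is unique. We verify the final answer, and we abort any run that exceeds its time or list bound.

Choose parameters from the table. In each row $q'b\ge N$, and surplus variables are forced to zero.

| Item | Scheme | Parameters | $J$ | $L$ | $n$ |
|---|---|---|---|---|---|
| 1 | I | $q=A=2^b$, with $b$ least such that $b2^b\ge N$ | $1/\Delta$ | $2^q$ | $2^{O(N/\log N)}$ |
| 2 | III | $b=q'=\lceil\sqrt N\rceil$ | $1/\Delta$ | $2^q$ | $2^{O(\sqrt N)}$ |
| 4 | I | $q=d-1$, $b=\lceil N/q\rceil$ | $1$ | $A$ | $2^{O(N/d)}$ |
| 5 | II | $q=N$, $b=1$ | $1$ | $N$ | $N^{O(1)}$ |

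The last column also bounds the construction time. In every row $n\le L^{O(1)}$, so the algorithm's seed sets have size at most $\sqrt L$ for large $N$.

We search for $z^*$ by pruning prefixes, in the manner of Ogiwara and Watanabe (1991). Maintain at most $L/2$ prefixes of equal length, one of which is a prefix of $z^*$. Begin with the empty prefix. One round works as follows.

1. Extend each prefix by both bits and assign distinct labels in $[L]$ to the results.
2. Let $U=\{z^*\}$, and let $U_\nu$ contain the elements of $U$ that begin with prefix $\nu$. Unused labels get the empty set. The formula $\psi_\nu$ is "$\varphi(z)$ holds and $z$ does not begin with prefix $\nu$", so it can be written without knowing $z^*$.
3. Build the instance of Lemma 8 with $k=1$.
4. Repeat $O(N/\alpha)$ times: run the algorithm and draw a set from its output. Use a fresh uniform $r\in[1,2]$ for items 1 and 2, and $r=1$ for items 4 and 5.
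5. Keep the labels that occur in at least an $\alpha/200$ fraction of the drawn sets.

Exactly one label is correct, and its set covers $U$. By Lemma 8, each drawn set contains that label with probability at least

$$\Big(\frac12-\frac1{10}\Big)\cdot\frac12\cdot\frac\alpha{20}=\frac\alpha{100}.$$

By a Chernoff bound, the correct label is kept except with probability $2^{-N}$. At most $200\sqrt L/\alpha$ labels are kept, and this is at most $L/2$ for large $N$. After $N$ rounds the list contains $z^*$, and we test each entry.

The whole procedure makes $\mathrm{poly}(N)$ calls to the algorithm.

- In item 1, $d\log d=O(N)$ and $n=2^{o(N)}$, so the total time is $2^{o(N)}$.
- In item 2, $n^{o(\log n)}=2^{o(N)}$.
- In item 4, the total time is $2^{O(cN+N/d)}$, with an absolute implied constant.
- In item 5, $2^{O(n^c)}=2^{o(N)}$ for small $c$.

Each of these contradicts rETH, once $c$ is small and, in item 4, $d$ is large. ∎

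### B.5. Number of seeds: items 3 and 6

We use the following theorem (Dinur and Steurer, 2014; Moshkovitz, 2015). For every $\zeta'>0$, there is a polynomial-time reduction from 3-SAT to set cover that outputs a universe $U$, a family of sets and an integer $k$. If the formula is satisfiable, $k$ sets cover $U$. Otherwise every cover has more than $(1-\zeta')k\ln|U|$ sets.

For formulas on $N$ variables, let $N^{C'}$ bound both $|U|$ and the number of sets. If $|U|\le\sqrt N$, dynamic programming solves the instance in time $2^{o(N)}$. So assume that $|U|>\sqrt N$.

Use Scheme I with $q=d-1$ and $b=\lceil(\log_2|U|)/q\rceil$. Identify $U$ with a set of strings and write each $\psi_\nu$ as a DNF. Pad the family with empty sets until $L=N^{C'+1}$, so that $k\ln|U|\le L$.

For a point mass, the probability in Lemma 8 is $0$ or $1$. So if the formula is satisfiable, the labels of any successful single set of size at most $L$, at a radius in $\mathcal R$, form a cover of $U$.

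**Item 3.** Take $\zeta'=\zeta/2$, $d-1\ge2C'$ and $J=3A$. Then

$$N^{1/(2q)}\le A\le2|U|^{1/q}\le2\sqrt N,\qquad\ln n=O(A+\log N)=O(A).$$

It follows that $n=2^{O(\sqrt N)}$ and $(d-1)\ln\ln n\le\ln|U|+O(d)$. For large $N$, the algorithm therefore returns at most $(1-\zeta')k\ln|U|$ seeds.

Run it at a uniform radius and check whether the labels cover $U$. This happens with probability at least $1/5$ for a satisfiable formula, and never for an unsatisfiable one. The running time is $2^{o(N)}$, which contradicts rETH.

**Item 6.** Take $\zeta'=\frac12$, $q=J=1$ and $r=1$. Now $n=N^{O(1)}=|U|^{O(1)}$, so $ck\ln n\le\frac12k\ln|U|$ for small $c$. The same check decides 3-SAT in randomized polynomial time. This completes the proof of Theorem 2. ∎

### B.6. The intercept is necessary

In Scheme I with $J=1$, delete coordinate $0$ and set every threshold as though $\theta_0=-1$. The scores become $1-|\theta_i-a/A|$, and the leaf edges have probability $\frac12$.

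The three statements of Lemma 6 for $r=1$ remain true when $\theta$ ranges over a cube of any radius in $[1,2]$. Hence Lemma 8 holds at all these radii simultaneously. Without an intercept, the bounds in items 4 and 6 therefore apply even to algorithms that only succeed typically.
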